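# A Short Proof of the Tree Hypergraph Characterization for Posi-modular Systems with Modulotone Demands

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given two set functions $f$ and $d$ on a finite set $V$ with $f(\emptyset)\ge d(\emptyset)$, call $X\subseteq V$ deficient if $f(X)<d(X)$. Sakashita, Makino, Nagamochi and Fujishige proved that a Sperner family is a tree hypergraph exactly when it is the family of minimal deficient sets for some posi-modular $f$ and some modulotone $d$. Their proof verifies the Helly property and the chordality of the line graph separately, and then applies a classical characterization of tree hypergraphs. We replace these three steps by one extremal argument, which minimizes $\sum_i f(P_i)-f(Y)$ over suitable partitions $(P_i)$ of the hyperedges $Y$. Posi-modularity enters only through one telescoping inequality. The proof is self-contained, and it also gives their stronger statement that all solid sets of a posi-modular function form a tree hypergraph.

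## 1 Introduction

Given a finite set $V$ and functions $f,d:2^V\to\mathbb{R}$ with $f(\emptyset)\ge d(\emptyset)$, we study the family $\mathcal W(f,d)$ of inclusion-minimal sets $X$ with $f(X)<d(X)$. Source location and external network problems ask for a smallest set meeting all members of such a family. Sakashita *et al.* [6] showed that the families arising from a posi-modular $f$ and a modulotone $d$ are precisely the Sperner tree hypergraphs. We give a simpler proof of this theorem under the same hypotheses.

The hard direction is to find the tree. Bárász *et al.* [1] introduced solid sets for cut functions of directed graphs and proved that they form a tree hypergraph. The proof in [6] adapts this notion to posi-modular functions and has three components:

1. The line graph of the solid sets is chordal. This follows from an inequality for cyclic families and an orientation argument along a chordless cycle [6, Lemmas 9, 11 and 12].
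2. The solid sets have the Helly property. This follows from a second inequality, proved by induction, and a further induction that matches the sets with their intersections [6, Lemmas 10 and 13].
3. These two properties characterize tree hypergraphs, by a theorem of Duchet, Flament and Slater (see [5]).

We know of no other proof. The later work of Ishii and Makino [4] quotes the result from [6].

Our proof uses none of these components. In a minimal counterexample, we partition a hyperedge $Y$ into *pinned* sets, where a set is pinned if all hyperedges meeting it have a common vertex. A tree for the remaining hyperedges shows how to transfer the partition to another hyperedge. The transfer strictly decreases $\sum_i f(P_i)-f(Y)$, which is impossible if we start with a minimizer.

We retain from [6] the notion of a $v$-solid set, the observation that minimal deficient sets are solid, and the construction for the converse. The converse in [6] also invokes the theorem in item 3, to order the hyperedges; we read that order directly from the tree. Everything we use is proved below.

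Section 2 gives the definitions, two elementary facts about trees, and the statement of the theorem (Theorem 3). Section 3 proves both directions, and Section 4 contains some closing comments.

## 2 Preliminaries

### 2.1 Tree hypergraphs and pinned sets

Throughout, $V$ is a nonempty finite set and $n=|V|$. A *hypergraph* is a family $\mathcal E$ of nonempty subsets of $V$, called *hyperedges*. It is *Sperner* if no hyperedge contains another. A tree with vertex set $V$ is *basic* for $\mathcal E$ if every hyperedge induces a subtree, and $\mathcal E$ is a *tree hypergraph* if it has a basic tree.

We say that a vertex $x\in V$ *pins* a set $P\subseteq V$ in $\mathcal E$ if every hyperedge that meets $P$ contains $x$. We do not require $x\in P$. A set is *pinned* if some vertex pins it. The empty set and all singletons are pinned, and so is every subset of a pinned set.

The next two lemmas are standard in substance. In the dual hypergraph, a pinned hyperedge is an alpha leaf in the sense of Brault-Baron [2], and the lemmas express the known relation between elimination orders and join trees [2, Characterization 15].

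In a rooted tree, the *depth* of a vertex is its distance from the root. If $E$ induces a subtree, its *top* $t(E)$ is its unique vertex of least depth.

**Lemma 1** *Let $E$ and $F$ induce subtrees of a rooted tree, with $E\cap F\ne\emptyset$. If $t(E)$ is at least as deep as $t(F)$, then $t(E)\in F$.*

**Proof.** Take $u\in E\cap F$. Both tops lie on the path from $u$ to the root. Hence $t(E)$ lies on the path from $u$ to $t(F)$, which is contained in $F$. $\square$

**Lemma 2** *If a hyperedge $Z$ is pinned in $\mathcal E$ and $\mathcal E-\{Z\}$ is a tree hypergraph, then $\mathcal E$ is a tree hypergraph.*

**Proof.** Let $x$ pin $Z$. Since $Z$ meets itself, $x\in Z$. Root a basic tree for $\mathcal E-\{Z\}$ at $x$, and change the parent of each vertex of $Z-\{x\}$ to $x$. The result is a tree in which $Z$ induces a star.

A hyperedge disjoint from $Z$ keeps all its tree edges. Any other hyperedge $E\neq Z$ contains $x$, so it contains both the old and the new parent of each vertex of $E-\{x\}$. Thus every hyperedge is connected in the new tree. $\square$

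### 2.2 Systems of set functions

A *system* $(V,f,d)$ consists of functions $f,d:2^V\to\mathbb R$ with $f(\emptyset)\ge d(\emptyset)$. A set $X$ is *deficient* if $f(X)<d(X)$. The inclusion-minimal deficient sets form a Sperner hypergraph, denoted by $\mathcal W(f,d)$.

The function $f$ is *posi-modular* if

$$
f(X)+f(Y)\ \ge\ f(X-Y)+f(Y-X)\qquad\text{for all }X,Y\subseteq V. \tag{1}
$$

The function $d$ is *modulotone* if, for every nonempty $X\subseteq V$, there is a vertex $v\in X$ such that $v\in Y\subseteq X$ implies $d(Y)\ge d(X)$.

We can now state the theorem.

**Theorem 3** (Sakashita *et al.* [6, Theorem 4]) *A Sperner hypergraph $\mathcal E$ on $V$ is a tree hypergraph if and only if there is a system $(V,f,d)$ with $f$ posi-modular, $d$ modulotone, and $\mathcal W(f,d)=\mathcal E$.*

## 3 Posi-modular Systems

Section 3.1 proves the sufficiency ("if") part of Theorem 3, and Section 3.2 proves the necessity part.

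### 3.1 Sufficiency

#### 3.1.1 An inequality for partitions

The following lemma compares a partition of a set $Y$ with the partition it induces on another set $Z$.

**Lemma 4** *Let $f$ be posi-modular, and let $Y$ be the union of pairwise disjoint, possibly empty, sets $P_1,\dots,P_n\subseteq V$. If $Z\subseteq V$ is disjoint from $P_1$, then*

$$
f(Y)+f(Z)+\sum_{i=2}^n f(P_i)\ \ge\ f(P_1)+f(Z-Y)+\sum_{i=2}^n f(P_i\cap Z).
$$

**Proof.** Put $C_i=(P_1\cup\dots\cup P_i)-Z$, so that $C_1=P_1$ and $C_n=Y-Z$. For $i\ge2$ we have $C_i-P_i=C_{i-1}$ and $P_i-C_i=P_i\cap Z$. Hence (1) gives

$$
\begin{aligned}
f(Y)+f(Z)&\ \ge\ f(C_n)+f(Z-Y),\\
f(C_i)+f(P_i)&\ \ge\ f(C_{i-1})+f(P_i\cap Z)\qquad(i=2,\dots,n).
\end{aligned}
$$

Add these inequalities and cancel $f(C_2),\dots,f(C_n)$. $\square$

#### 3.1.2 A tree for the solid sets

As in [6], a set $X$ is *$v$-solid* if $v\in X$ and $f(P)>f(X)$ whenever $v\in P\subsetneq X$. It is *solid* if it is $v$-solid for some $v$.

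**Theorem 5** ([6, Theorem 15]) *The solid sets of a posi-modular function $f$ form a tree hypergraph.*

**Proof.** Suppose not, and let $\mathcal E$ be an inclusion-minimal family of solid sets that is not a tree hypergraph. Clearly $\mathcal E\neq\emptyset$. Below, "pinned" always means pinned in $\mathcal E$. By minimality and Lemma 2, no hyperedge is pinned.

A *decomposition* of a hyperedge $Y$ is a list $(P_1,\dots,P_n)$ of pairwise disjoint pinned sets, possibly empty, whose union is $Y$. Its *excess* is

$$
\sum_{i=1}^n f(P_i)-f(Y).
$$

Every hyperedge has a decomposition into singletons and empty sets. Among all decompositions of all hyperedges, choose one of least excess, say the decomposition $(P_1,\dots,P_n)$ of $Y$.

Let $Y$ be $v$-solid, and number the parts so that $v\in P_1$. Since $P_1$ is pinned and $Y$ is not, we have $P_1\subsetneq Y$. Therefore

$$
f(P_1)>f(Y). \tag{2}
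$$

Let $x$ pin $P_1$. Then $x\in Y$, because $Y$ meets $P_1$. As $x$ does not pin $Y$, some hyperedge avoids $x$, and this hyperedge belongs to $\mathcal E-\{Y\}$.

By minimality, $\mathcal E-\{Y\}$ has a basic tree. Root it at $x$, and choose $Z\in\mathcal E-\{Y\}$ whose top is deepest. This hyperedge has two properties.

(a) *$Z$ is disjoint from $P_1$.* Some member of $\mathcal E-\{Y\}$ avoids the root, so $t(Z)$ has positive depth. Thus $x\notin Z$, whereas every hyperedge meeting $P_1$ contains $x$.

(b) *$Z-Y$ is pinned.* A hyperedge meeting $Z-Y$ belongs to $\mathcal E-\{Y\}$ and meets $Z$. It therefore contains $t(Z)$, by Lemma 1.

Since subsets of pinned sets are pinned, (a) and (b) show that

$$
(Z-Y,\ P_2\cap Z,\ \dots,\ P_n\cap Z)
$$

is a decomposition of $Z$. By Lemma 4 and (2), its excess satisfies

$$
\begin{aligned}
f(Z-Y)+\sum_{i=2}^n f(P_i\cap Z)-f(Z)
&\ \le\ f(Y)-f(P_1)+\sum_{i=2}^n f(P_i)\\
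&\ <\ f(P_1)-f(Y)+\sum_{i=2}^n f(P_i).
\end{aligned}
$$

The last expression is the least excess, a contradiction. $\square$

The sufficiency part of Theorem 3 now follows as in [6, Lemma 16]. Let $f$ be posi-modular, let $d$ be modulotone, and let $X\in\mathcal W(f,d)$. Choose $v\in X$ as in the definition of a modulotone function. If $v\in P\subsetneq X$, then $P$ is not deficient, so

$$
f(P)\ \ge\ d(P)\ \ge\ d(X)\ >\ f(X).
$$

Hence $X$ is solid, and the tree given by Theorem 5 is basic for $\mathcal W(f,d)$.

### 3.2 Necessity

We use the weighted cut function and the weighted degree demand of [6, Section 4.2], with powers of two as weights.

Let $\mathcal E$ be a Sperner tree hypergraph. Root a basic tree at any vertex, and list the hyperedges as $E_1,\dots,E_m$ in order of nonincreasing depth of their tops. Let $s_j(X)=1$ if $E_j$ meets both $X$ and $V-X$, and let $s_j(X)=0$ otherwise. Define

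$$
f(X)=\sum_{j=1}^m2^j s_j(X),\qquad
p(v)=\sum_{j:\,v\in E_j}2^j,\qquad
d(X)=\max_{v\in X}p(v), \tag{3}
$$

with $d(\emptyset)=0$. Since $f(\emptyset)=0$, this is a system.

**Theorem 6** (cf. [6, Theorem 20]) *For a Sperner tree hypergraph $\mathcal E$, the function $f$ in (3) is posi-modular, the function $d$ is modulotone, and $\mathcal W(f,d)=\mathcal E$.*

**Proof.** For posi-modularity, it suffices to check (1) for each $s_j$. This is immediate if $s_j(X)=s_j(Y)=1$. Otherwise we may assume by symmetry that $s_j(X)=0$. The pair $(s_j(X-Y),s_j(Y-X))$ then equals $(0,s_j(Y))$ if $E_j\cap X=\emptyset$, and $(s_j(Y),0)$ if $E_j\subseteq X$. In both cases (1) holds with equality.

To see that $d$ is modulotone, choose in each nonempty $X$ a vertex maximizing $p$.

*Every hyperedge $E_i$ is deficient.* We have $s_i(E_i)=0$. By Lemma 1, each $E_j$ with $j>i$ that meets $E_i$ contains $t(E_i)$. Since $\sum_{j<i}2^j<2^i$, it follows that

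$$
f(E_i)\ \le\ \sum_{j<i}2^j+\sum_{j>i:\ t(E_i)\in E_j}2^j\ <\ p(t(E_i))\ \le\ d(E_i).
$$

*Every deficient set contains a hyperedge.* If $X$ contains no hyperedge, then $s_j(X)=1$ for every $E_j$ meeting $X$. Thus $f(X)\ge p(v)$ for all $v\in X$, and so $f(X)\ge d(X)$.

Consequently, the minimal deficient sets are exactly the inclusion-minimal hyperedges. As $\mathcal E$ is Sperner, these are all the hyperedges. $\square$

This completes the proof of Theorem 3.

## 4 Concluding Remarks

We have derived the tree structure of the solid sets of a posi-modular function from one inequality and one extremal choice. The argument never distinguishes a chordless cycle from a failure of the Helly property. It only needs a pinned hyperedge of a smaller family that avoids a prescribed vertex, a device familiar from Dirac's lemma on simplicial vertices of chordal graphs [3]. The Helly property and chordality then follow from the existence of the tree.

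Our proof concerns existence only and gives no efficient way to find a basic tree. For polynomial-time algorithms, which assume in addition that $f$ is submodular and that $d$ has one of two special forms, we refer to [6, Section 5].
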